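# Multi-Platform Multivariate Regression with a Sharp Trade-Off Between Model Size and Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The known oracle bounds for multi-platform multivariate regression grow like $\kappa^{-2}$, where $\kappa$ is a restricted eigenvalue constant. The bound on the model size also contains the largest eigenvalue of the Gram matrix. We construct a polynomial-time estimator whose bounds contain no upper eigenvalue. Its model size is at most $K$ times the assumed sparsity on every platform, and $K=1$ is allowed. If each response depends on at most $d$ predictors, a restricted eigenvalue condition of order $d$ gives the double sparse minimax rate. A condition of order $d^2$ also reduces the factor $\kappa^{-2}$ to $\kappa^{-1}$ in the prediction, estimation and sparsity bounds simultaneously. More precisely, the prediction bound then carries the factor $1/(K\kappa^2)$ for $1\le K\le1/\kappa$, and no polynomial-time estimator of that size does better unless NP = RP. The supports may overlap only partially, and the errors may be arbitrarily dependent across platforms.

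**Keywords:** multi-platform; double sparsity; restricted eigenvalue; model size; computational lower bound

## 1. Introduction

When the same objects are measured on several platforms, a joint analysis should predict well and report a short list of predictors [1,2]. Qin et al. [1] studied this problem for $k$ platforms, $m$ responses, $p$ predictors and $n$ objects. Their MM-HLR estimator is a sparse group Lasso, and its analysis builds on [3–5]. With $u$ nonzero coefficients per platform, their Theorem 1 gives a prediction error of order $ku\log(pmk)/(n\kappa^2)$, an $\ell_1$ error proportional to $\kappa^{-2}$, and a model size of order $\psi_{\max}u/\kappa^2$. Here $\psi_{\max}\ge p/n$ is the largest eigenvalue of the Gram matrices.

The logarithmic factor in such bounds is well understood. Ref. [6] gave minimax lower bounds under simultaneous element-wise and group sparsity. Ref. [7] matched them for the sparse group Lasso, using the approach of [8]. Refs. [9,10] obtained the same rate by hard thresholding under restricted isometry conditions.

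The other two factors are harder to remove. Ref. [11] replaced $\psi_{\max}$ by an upper sparse eigenvalue, which is still large when the predictors share a common factor. For the ordinary Lasso, Ref. [12] bounded the expected model size without upper eigenvalues, at the price of a logarithmic factor. The factor $\kappa^{-2}$ cannot be removed for the Lasso [13]. Ref. [14] showed, under a complexity assumption, that efficient estimators with at most $u$ nonzero coefficients must pay a power of $1/\kappa$. Its upper bound assumes a bounded upper sparse eigenvalue, and its lower bound loses a small power of $u$. Hardness results for larger models appear in [15].

We improve the theorem of [1] in three ways. First, we remove $\psi_{\max}$ and can bring the model size down to $u$ itself, under the assumptions of [1]. Second, we obtain the rate of [7] under a design condition whose order depends only on the number $d$ of predictors per response, so the total number of active predictors may exceed $n$. Third, under a condition of order $d^2$, we replace $\kappa^{-2}$ by $\kappa^{-1}$ in all three bounds and prove that the resulting trade-off between size and prediction is optimal in polynomial time. To our knowledge, this trade-off is new even for $k=m=1$.

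Several ingredients come from earlier work. Our contrast matrices follow Juditsky and Nemirovski [16] (see also [17]), and optimization over shrinking balls appears in [18]. The convex relaxation is of the type studied in [19,20], where randomized rounding is also considered. Our rounding combines Maurey's sampling argument [21] with the dependent sampling of [22,23]. What we add is to center the relaxation at a pilot estimate and to round it so that all $k+1$ size constraints hold exactly, at a cost independent of $k$ and of the design.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

For a matrix $A$, we write $\|A\|_F$, $\|A\|_1$ and $\|A\|_\infty$ for its entry-wise $\ell_2$, $\ell_1$ and maximum norms, and $A^{(r)}$ for its $r$th row. The numbers of its nonzero entries and nonzero rows are $M_1(A)$ and $M_2(A)$. The letter $C$ denotes an absolute constant that may change between lines, and $C_0=2^{12}$.

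### 2.1. Model Setup

We observe
$$Y_i=X_iB_i^*+E_i,\qquad i=1,\dots,k,\tag{1}$$
where $X_i\in\mathbb R^{n\times p}$ is fixed and $B_i^*\in\mathbb R^{p\times m}$. Write $B=(B_1,\dots,B_k)\in\mathbb R^{p\times km}$. Its entry for platform $i$, predictor $r$ and response $s$ is $B_{irs}$. For integers $1\le v\le p$ and $1\le u\le vm$, let
$$\Theta(u,v)=\{B:\ M_2(B)\le v,\ \ M_1(B_i)\le u\text{ for all }i\}.$$
Let $\Theta_d(u,v)$ be the subset in which every column has at most $d$ nonzero entries. We assume $B^*\in\Theta_d(u,v)$. Taking $d=\min(u,v)$ adds no restriction. Unlike in [1], the supports of the $B_i^*$ may differ.

Set $y=n^{-1/2}(Y_1,\dots,Y_k)$ and $\mathcal XB=n^{-1/2}(X_1B_1,\dots,X_kB_k)$. The prediction error of $B$ is $\|\mathcal X(B-B^*)\|_F^2$.

### 2.2. Parameter Estimation

The estimator is computed from a pilot estimate by a convex relaxation followed by rounding. The pilot uses the norms
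$$\Omega(B)=\|B\|_F+\frac{\|B\|_1}{\sqrt{ku}}+\frac{\sum_r\|B^{(r)}\|_2}{\sqrt v},\qquad \Lambda(B)=\Big\{\frac1d\sum_{i,s}\Big(\sum_r|B_{irs}|\Big)^2\Big\}^{1/2}.$$
Let $\Omega^\circ$ be the dual norm of $\Omega$. For contrast matrices $H_i\in\mathbb R^{n\times p}$, define the score
$$S_H(B)=n^{-1}\big(H_1^\top(Y_1-X_1B_1),\dots,H_k^\top(Y_k-X_kB_k)\big).$$
We write $S_X$ when $H_i=X_i$. The truncation $\mathcal T(B)$ keeps the $v$ rows of largest Euclidean norm, then the $u$ largest entries of each platform, and then the $d$ largest entries of each column. Entries are compared in absolute value.

For the relaxation, let $\mathcal P(u,v)$ be the set of pairs $(x,z)$ satisfying
$$0\le x_{irs}\le z_r\le1,\qquad\sum_rz_r\le v,\qquad\sum_{r,s}x_{irs}\le u\quad\text{for all }i.$$
Put $V(B,x)=\sum_{i,r,s}B_{irs}^2(1/x_{irs}-1)$. A term with $x_{irs}=0$ equals $0$ if $B_{irs}=0$ and $+\infty$ otherwise. Given a pilot $\bar B$ and an integer $K\ge1$, we solve
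$$\min_{B,\ (x,z)\in\mathcal P(u,v)}\ \|y-\mathcal XB\|_F^2+\frac1K\big\{\|B-\bar B\|_F^2+V(B,x)\big\}.\tag{2}$$
The expression in braces equals $\sum B_{irs}^2/x_{irs}-2\langle B,\bar B\rangle+\|\bar B\|_F^2$, so (2) is convex.

The rounding uses *dependent sampling* with marginals $\pi_j\in[0,1]$ [22,23]. Add a dummy coordinate to raise the sum to $\lceil\sum_j\pi_j\rceil$. While two coordinates are fractional, move them in opposite directions by a mean-zero step that makes one of them $0$ or $1$. Discarding the dummy coordinate leaves a random binary vector.

### 2.3. Algorithm

**Step 1: Contrasts.** Use one of two options.

- Option (a): column $r$ of $H_i$ minimizes $\|h\|_2$ subject to $\|X_i^\top h/n-\mathsf e_r\|_\infty\le1/(C_0d)$, where $\mathsf e_r$ is the $r$th unit vector.
- Option (b): $H_i=X_i/\kappa^2$, with $\kappa$ as in Assumption 3 below.

**Step 2: Pilot.** Set $B^{[0]}=0$, choose $R_0\ge4\|S_H(0)\|_F$, and put $R_j=2^{-j}R_0$. Let $B^+$ minimize $\Omega^\circ(S_H(B))$ subject to
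$$\Omega(B-B^{[j]})\le4R_j,\qquad\Lambda(B-B^{[j]})\le\sqrt2R_j,\tag{3}$$
and set $B^{[j+1]}=\mathcal T(B^+)$. Stop at any $j$ with $R_j\le\sigma/\sqrt n$, where $\sigma$ is the noise level, and set $\bar B=B^{[j]}$.

**Step 3: Relaxation.** Let $(\tilde B,\tilde x,\tilde z)$ solve (2), and put $\tilde V=V(\tilde B,\tilde x)$. Set $x=\min(1,K\tilde x)$ and $z=\min(1,K\tilde z)$ entry-wise.

**Step 4: Rounding.** In this step, $0/0=0$.

*Substep 4.1.* Call row $r$ light if $z_r<1/2$ and heavy otherwise. Put
$$a_{ir}=\sum_sx_{irs},\qquad b_i=\sum_{r\text{ light}}a_{ir},\qquad D_i=\{r\text{ light}:a_{ir}>z_rb_i\}.$$
Obtain $B'$ from $\tilde B$ by setting the rows $D_i$ of $\tilde B_i$ to zero, for each $i$.

*Substep 4.2.* Draw $(\xi_r)$ by dependent sampling with marginals $z$. Set $B''_{irs}=\xi_rB'_{irs}/z_r$ and
$$L_i=\max\Big\{1,\ \sum_{r\text{ light},\,r\notin D_i}\frac{\xi_ra_{ir}}{z_rb_i}\Big\}.$$
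Let $x''_{irs}$ equal $\xi_rx_{irs}$ for heavy $r$, zero for $r\in D_i$, and $\xi_rx_{irs}/(z_rL_i)$ otherwise.

*Substep 4.3.* For each platform, draw $(\xi'_{irs})_{r,s}$ by dependent sampling with marginals $x''_{irs}$. Set $\hat B_{irs}=\xi'_{irs}B''_{irs}/x''_{irs}$.

*Substep 4.4.* Repeat Substeps 4.2–4.3 until
$$\|\mathcal X(\hat B-\tilde B)\|_F^2+\|\hat B-\tilde B\|_F^2\le64\tilde V/K.\tag{4}$$

Every optimization above is a second-order cone program, which we treat as solved exactly. Step 2 needs only logarithmically many iterations. By Lemma A5, Step 4 needs at most two trials on average. The values of $\kappa$ and $\sigma$ affect only the first and last radii, so crude lower bounds on them suffice.

## 3. Theoretical Property

We use the following conditions.

**Assumption 1.** *Every column of every $X_i$ has Euclidean norm at most $\sqrt n$.*

**Assumption 2.** *The rows of $E_i$ are independent $N_m(0,\Sigma_i^*)$ vectors, with $\Sigma_i^*\preceq\sigma^2I$. The matrices $E_1,\dots,E_k$ can be divided into mutually independent batches, each containing at most $\tau$ of them.*

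**Assumption 3** (of order $N$). *There is $\kappa\in(0,1]$ such that, for all $i$, $\|X_i\delta\|_2\ge\kappa\sqrt n\|\delta\|_2$ whenever $\|\delta\|_1\le\sqrt N\|\delta\|_2$.*

Taking $\tau=k$ allows arbitrary dependence across platforms, as in [1]. The algorithm uses neither $\tau$ nor estimates of the $\Sigma_i^*$. Assumption 3 is the strong restricted eigenvalue condition of [8], imposed on each design separately. For $t>0$, define
$$\nu^2=\frac{4\sigma^2}{n}\Big\{ku\log\frac{evm}{u}+\tau v\Big(\log\frac pv+t\Big)\Big\}.\tag{5}$$

**Theorem 1.** *Let $B^*\in\Theta_d(u,v)$, and let Assumptions 1 and 2 hold. Consider either of the following cases.*

*(a) Assumption 3 holds with $N=(C_0d)^2$, option (a) is used, and $\omega=\kappa^{-1}$.*

*(b) Assumption 3 holds with $N=C_0d$, option (b) is used, and $\omega=\kappa^{-2}$.*

*Then, with probability at least $1-2e^{-t}$, for every integer $1\le K\le2\omega$,*
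$$\frac1n\sum_{i=1}^k\|X_i(\hat B_i-B_i^*)\|_F^2\le\frac{C\omega^2\nu^2}{K},\tag{6}$$
$$\|\hat B-B^*\|_F\le C\omega\nu,\qquad\sum_{i=1}^k\|\hat B_i-B_i^*\|_1\le C\omega\nu\sqrt{ku},\tag{7}$$
$$M_1(\hat B_i)\le Ku\quad(i=1,\dots,k),\qquad M_2(\hat B)\le Kv.\tag{8}$$

In the setting of [1], $v\le u$. With $t$ of order $\log(pmk)$, the rate $\nu^2$ is then at most of order $\sigma^2ku\log(pmk)/n$. For $k=1$, $d=v$ and fixed $t$, it is the double sparse minimax rate of [6,7]. Table 1 compares the remaining factors.

**Table 1.** Design-dependent factors in the three bounds.

| Result | Prediction | $\ell_1$ error | Size divided by $u$ |
|---|---|---|---|
| Theorem 1 of [1] | $\kappa^{-2}$ | $\kappa^{-2}$ | $\psi_{\max}\kappa^{-2}$ |
| Case (b), $K=\lceil\kappa^{-2}\rceil$ | $\kappa^{-2}$ | $\kappa^{-2}$ | $\kappa^{-2}$ |
| Case (b), $K=1$ | $\kappa^{-4}$ | $\kappa^{-2}$ | at most $1$ |
| Case (a), $K=\lceil\kappa^{-1}\rceil$ | $\kappa^{-1}$ | $\kappa^{-1}$ | $\kappa^{-1}$ |
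| Case (a), $K=1$ | $\kappa^{-2}$ | $\kappa^{-1}$ | at most $1$ |

Each result in the table has its own design condition, so we also give a comparison under identical hypotheses. In the notation of [1], take $\sigma^2=C_2$ and $\phi^2=\kappa_1^2(C_1-\lambda^*)$, and let $\rho$ be the ratio of the group penalty level to the Lasso penalty level. Apply the restricted eigenvalue assumption of [1] to matrices with a single nonzero column $\delta$. It gives $\|X_i\delta\|_2\ge\phi\sqrt n\|\delta_{J_1}\|_2$ whenever $|J_1|\le u$, $|J_2|\le v$ and
$$\|\delta_{J_1^c}\|_1+2\rho\|\delta_{J_2^c}\|_1\le3\|\delta_{J_1}\|_1+2\rho\|\delta_{J_2}\|_1.\tag{9}$$

**Corollary 1.** *Let $B^*\in\Theta_d(u,v)$. Suppose that Assumptions 1 and 2 and the preceding property hold, as they do under the assumptions of [1]. Put $\lambda_0=\sigma\{2(\log(2pmk)+t)/n\}^{1/2}$.*

*(i) Replace the pilot by the column-wise Dantzig selector [24] at level $\lambda_0$. With probability at least $1-e^{-t}$, bounds (6)–(8) hold with $\omega=\phi^{-2}$ and $\nu=\lambda_0\sqrt{ku}$. If $\lambda_0$ and $\phi$ are known, the prediction, $\ell_1$ and $M_1$ bounds can be attained without knowing $u$, $v$ or $d$.*

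*(ii) If $\rho\le3/2$ and $u\ge2(C_0d/\phi)^2$, then Theorem 1(a) applies with $\kappa=\phi/\sqrt2$.*

The weighted prediction loss of [1] is at most $(C_1-\lambda^*)^{-1}$ times ours. Part (i) therefore removes $\psi_{\max}$ with no additional assumption. Part (ii) also halves the exponent of $\kappa$ when the nonzero coefficients are spread over many responses.

Our $\ell_1$ bound in part (i) is linear in $k$, whereas Equation (26) of [1] displays $k^{1/2}$. That factor should read $k$. For orthogonal designs, identity covariances and large coefficients, MM-HLR at penalty level $\lambda$ shrinks each of the $ku$ coefficients by at least $\lambda/2$ with high probability.

The gain in case (a) cannot come from a better analysis of MM-HLR. Take $k=m=1$ and unit variance. Let the active columns form pairs with correlation $1-\kappa^2$, with all other correlations zero, so that Assumption 3 holds at every order. Give each pair large coefficients of opposite signs. The sign vector is an eigenvector of the Gram matrix with eigenvalue $\kappa^2$. On the event $\|X^\top E/n\|_\infty\le\lambda/2$, the optimality conditions then force an $\ell_1$ error of at least $u\lambda/(2\kappa^2)$ and a prediction error of at least $u\lambda^2/(4\kappa^2)$.

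Theorem 1 rests on the following deterministic result, which needs no eigenvalue condition.

**Proposition 1.** *Let Assumption 1 hold and $B^*\in\Theta(u,v)$. Let $\nu$ be any number with $\Omega^\circ(S_X(B^*))\le\nu$. For any pilot $\bar B$ and integer $K\ge1$, put $\eta=K\nu+\|\bar B-B^*\|_F$. Steps 3–4 return $\hat B\in\Theta(Ku,Kv)$ with*
$$\|\mathcal X(\hat B-B^*)\|_F^2\le C\eta^2/K,\qquad\|\hat B-B^*\|_F\le C\eta,\qquad\|\hat B-B^*\|_1\le C\eta\sqrt{ku}.$$

Plain truncation has no such property. Suppose that $X^\top X/n=(I+\mathbf 1\mathbf 1^\top)/2$ and that $u$ true coefficients equal one. An estimate equal to $1/2$ on these and on $u$ other coordinates has prediction error $u/4$. Every truncation of it to $u$ coordinates has prediction error at least $u^2/8$.

Finally, we consider optimality in case (a). The factor $\kappa^{-1}$ in (7) is necessary for every estimator, as one sees by multiplying an orthogonal design by $\kappa$. The factor $1/(K\kappa^2)$ in (6) is necessary for efficient estimators. In the next statement, real inputs are supplied to polynomially many bits.

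**Theorem 2.** *Let $k=m=\sigma=1$. Fix an integer $K\ge1$ and a rational $\kappa\in(0,1/2]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has the following property. For every $u$, every $u$-sparse $\beta^*$, and every $X$ satisfying Assumption 1 and $X^\top X/n\succeq\kappa^2I$, given $(X,Y,u)$, it returns with probability at least $3/4$ a vector $\hat\beta$ such that*
$$M_1(\hat\beta)\le Ku,\qquad\frac1n\|X(\hat\beta-\beta^*)\|_2^2\le\frac{u\log p}{4000\,nK\kappa^2}.\tag{10}$$

These designs satisfy Assumption 3 at every order. On this class, Theorems 1(a) and 2 match up to an absolute constant for every $1\le K\le1/\kappa$.

## 4. Conclusions and Discussion

Prediction, estimation and model size can be controlled together on every platform without an upper eigenvalue condition. Under a restricted eigenvalue condition of order $d^2$, the usual factor $\kappa^{-2}$ can be replaced by $\kappa^{-1}$, and the trade-off between size and prediction is computationally sharp.

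The results concern a new estimator, and Theorem 1 takes upper bounds on $u$, $v$ and $d$ as inputs. The constants are large, and we make no claim about numerical performance. We do not know whether the powers of $\kappa$ in case (b) are optimal under its weaker condition. Theorem 2 also leaves open whether models much larger than $u/\kappa$ permit a prediction factor below $\kappa^{-1}$.

## Appendix A. Theoretical Proofs

Lemma A1 controls the noise. Lemmas A2 and A3 treat the pilot, and Lemmas A4 and A5 treat the rounding.

**Lemma A1.** *Let Assumption 2 hold, and let the $H_i$ be fixed matrices with column norms at most $\omega\sqrt n$. With probability at least $1-e^{-t}$, we have $\Omega^\circ(S_H(B^*))\le\omega\nu$.*

**Proof of Lemma A1.** Put $\zeta=\sqrt nS_H(B^*)/(\omega\sigma)$. Each vector $(\zeta_{irs})_s$ is centered Gaussian with covariance at most $I_m$. Let $a=\{2\log(evm/u)\}^{1/2}$ and
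$$Q_{ir}=\sum_s(|\zeta_{irs}|-a)_+^2,\qquad Q_r=\sum_iQ_{ir}.$$
For a standard normal variable $g$,
$$\mathbb Ee^{(|g|-a)_+^2/4}\le1+\frac{2e^{-a^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-x^2/4}\,dx\le1+\frac{u}{vm}.$$
The function $e^{Q_{ir}/4}$ is convex in $(\zeta_{irs})_s$. Adding an independent Gaussian vector to raise the covariance to $I_m$ can therefore only increase its mean. Hence $\mathbb Ee^{Q_{ir}/4}\le e^{u/v}$. Hölder's inequality within batches and independence between them give
$$\mathbb Ee^{Q_r/(4\tau)}\le e^{ku/(v\tau)}.$$

Let $Q$ be the sum of the $v$ largest $Q_r$. By Jensen's inequality, $e^{Q/(4\tau v)}\le v^{-1}\sum_{r=1}^pe^{Q_r/(4\tau)}$. Markov's inequality then gives, with probability at least $1-e^{-t}$,
$$Q\le4\{ku+\tau v(\log(p/v)+t)\}\le n\nu^2/\sigma^2.$$
Outside the $v$ largest rows, $Q_r\le Q/v$. Thus, for every $\Delta$,
$$\langle\zeta,\Delta\rangle\le a\|\Delta\|_1+\sum_r\sqrt{Q_r}\,\|\Delta^{(r)}\|_2\le a\|\Delta\|_1+\sqrt Q\|\Delta\|_F+\sqrt{Q/v}\sum_r\|\Delta^{(r)}\|_2.$$
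Since $a^2ku\le n\nu^2/\sigma^2$, the right side is at most $(\sqrt n\nu/\sigma)\Omega(\Delta)$. □

**Lemma A2.** *In either case of Theorem 1, the columns of $H_i$ have norm at most $\omega\sqrt n$. Moreover, for every $B$, with $\Delta=B-B^*$,*
$$\|\Delta\|_F^2\le\langle\Delta,S_H(B^*)-S_H(B)\rangle+\Lambda(\Delta)^2/C_0.\tag{A1}$$

**Proof of Lemma A2.** Assumption 3 implies, for all $\delta\in\mathbb R^p$,
$$\|\delta\|_2\le\max\Big\{\frac{\|X_i\delta\|_2}{\kappa\sqrt n},\ \frac{\|\delta\|_1}{\sqrt N}\Big\}.\tag{A2}$$
We claim that
$$\|\delta\|_2^2\le\delta^\top H_i^\top X_i\delta/n+\|\delta\|_1^2/(C_0d).\tag{A3}$$
In case (b), this follows by squaring (A2), and the column bound follows from Assumption 1.

In case (a), the sum of the two terms in (A2) is the support function of the compact convex set
$$\{X_i^\top h/n+w:\ \|h\|_2\le\sqrt n/\kappa,\ \|w\|_\infty\le1/(C_0d)\}.$$
This function dominates $\delta\mapsto\delta_r$, so the set contains $\mathsf e_r$. The program in Step 1 is therefore feasible, with value at most $\sqrt n/\kappa$. Its constraint gives $\|H_i^\top X_i/n-I\|_\infty\le1/(C_0d)$, which implies (A3).

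Summing (A3) over the columns of $\Delta$ proves (A1). □

**Lemma A3.** *In either case of Theorem 1, if $\Omega^\circ(S_H(B^*))\le\omega\nu$, then $\|\bar B-B^*\|_F\le C\omega\nu$.*

**Proof of Lemma A3.** Each of the three truncations in $\mathcal T$ is a Euclidean projection onto a set containing $\Theta_d(u,v)$. It therefore at most doubles the distance to any point of $\Theta_d(u,v)$. Since truncation only deletes entries, $\mathcal T(B)\in\Theta_d(u,v)$, and
$$\|\mathcal T(B)-A\|_F\le8\|B-A\|_F\qquad\text{for all }A\in\Theta_d(u,v).\tag{A4}$$
By the Cauchy–Schwarz inequality, a difference $\Delta$ of two elements of $\Theta_d(u,v)$ satisfies $\Omega(\Delta)\le4\|\Delta\|_F$ and $\Lambda(\Delta)\le\sqrt2\|\Delta\|_F$.

Put $R_*=2^{13}\omega\nu$, and suppose that $\|B^{[j]}-B^*\|_F\le R_j$ and $R_j\ge R_*$. Then $B^*$ satisfies (3), so $\Omega^\circ(S_H(B^+))\le\omega\nu$. For $\Delta=B^+-B^*$, we have $\Omega(\Delta)\le8R_j$ and $\Lambda(\Delta)^2\le8R_j^2$. By (A1),
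$$\|\Delta\|_F^2\le16\omega\nu R_j+8R_j^2/C_0\le R_j^2/256.$$
Together with (A4), this gives $\|B^{[j+1]}-B^*\|_F\le R_{j+1}$.

To start the induction, apply (A1) at $B=0$. Since $\Omega(B^*)\le3\|B^*\|_F$ and $\Lambda(B^*)\le\|B^*\|_F$, we obtain $\|B^*\|_F\le R_0/2+6\omega\nu\le\max(R_0,R_*)$.

Consequently, $\|B^{[j_0]}-B^*\|_F\le R_*$ at the first index $j_0$ with $R_{j_0}<R_*$. The algorithm does not stop earlier, because $\sigma/\sqrt n<R_*$. For every $j$, (3) and (A4) give $\|B^{[j+1]}-B^{[j]}\|_F\le32R_j$. All later iterates are thus within $65R_*$ of $B^*$. □

**Lemma A4.** *Dependent sampling with marginals $\pi$ returns $\xi$ with $\sum_j\xi_j\le\lceil\sum_j\pi_j\rceil$, $\mathbb E\xi_j=\pi_j$, and $\mathbb E\xi_j\xi_l\le\pi_j\pi_l$ for $j\ne l$. For any vectors $f_j$ in a Euclidean space,*
$$\mathbb E\Big\|\sum_j(\xi_j-\pi_j)f_j\Big\|^2\le2\sum_j\pi_j(1-\pi_j)\|f_j\|^2.\tag{A5}$$

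**Proof of Lemma A4.** During sampling, the sum is constant, each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. This gives the first three claims, as in [23].

With the dummy coordinate included, the covariance matrix $(c_{jl})$ has zero row sums and nonpositive off-diagonal entries. Hence $\sum_{l\ne j}|c_{jl}|\le c_{jj}=\pi_j(1-\pi_j)$. Expand the left side of (A5) and use $2|\langle f_j,f_l\rangle|\le\|f_j\|^2+\|f_l\|^2$. □

**Lemma A5.** *Under Assumption 1, every trial in Step 4 produces an element of $\Theta(Ku,Kv)$. Conditionally on the data, each trial satisfies (4) with probability at least $1/2$.*

**Proof of Lemma A5.** We have $(x,z)\in\mathcal P(Ku,Kv)$. Since $1/\min(1,Ka)-1\le(1/a-1)/K$ for $a\in(0,1]$, we also have $V:=V(\tilde B,x)\le\tilde V/K$.

Substep 4.2 keeps at most $Kv$ rows. The numbers $x''_{irs}$ lie in $[0,1]$, and the definition of $L_i$ gives
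$$\sum_{r,s}x''_{irs}\le\sum_{r\text{ heavy}}a_{ir}+b_i\le Ku.$$
Lemma A4 now proves the size claim.

We next bound the error of each substep. On light rows, $1/z_r\le1/x_{irs}\le2(1/x_{irs}-1)$. The definition of $D_i$ gives $\sum_{r\in D_i}z_r\le1$. By the Cauchy–Schwarz inequality,
$$\|\mathcal X(B'-\tilde B)\|_F^2\le\sum_i\Big(\sum_{r\in D_i}\|\tilde B_i^{(r)}\|_2\Big)^2\le\sum_i\sum_{r\in D_i}\frac{\|\tilde B_i^{(r)}\|_2^2}{z_r}\le2V.$$
For Substep 4.2, (A5) and $x_{irs}\le z_r$ give
$$\mathbb E\|\mathcal X(B''-B')\|_F^2\le2\sum_r(1/z_r-1)\|\tilde B^{(r)}\|_2^2\le2V.$$

For Substep 4.3, (A5) bounds the conditional mean squared error by $2V(B'',x'')$. An entry in a heavy row contributes
$$z_r^{-1}\tilde B_{irs}^2(1/x_{irs}-1)\le2\tilde B_{irs}^2(1/x_{irs}-1)$$
to $\mathbb EV(B'',x'')$.

Now take a light row $r\notin D_i$ with $a_{ir}>0$, and condition on $\xi_r=1$. Its own term in the sum defining $L_i$ is at most one. The other terms have total conditional mean at most one, because $\mathbb E(\xi_l\mid\xi_r=1)\le z_l$. Hence $\mathbb E(L_i\mid\xi_r=1)\le3$, and an entry of this row contributes at most
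$$z_r\cdot\frac{\tilde B_{irs}^2}{z_r^2}\cdot\frac{3z_r}{x_{irs}}\le6\tilde B_{irs}^2(1/x_{irs}-1).$$
All other entries of $B''$ vanish. Thus $\mathbb E\|\mathcal X(\hat B-B'')\|_F^2\le12V$.

The first increment is deterministic, and each of the other two has mean zero given the preceding steps. The cross terms therefore vanish, and $\mathbb E\|\mathcal X(\hat B-\tilde B)\|_F^2\le16V$. The same argument applies with the identity map in place of $\mathcal X$. The left side of (4) thus has mean at most $32\tilde V/K$, and Markov's inequality completes the proof. □

We now prove the results of Section 3.

**Proof of Proposition 1.** Put
$$\Delta=\tilde B-B^*,\qquad q=\|\bar B-B^*\|_F,\qquad w^2=\|\tilde B-\bar B\|_F^2+\tilde V.$$
Then $\|\Delta\|_F\le w+q$. For any set $J$ of entries,
$$\|\tilde B_J\|_1\le\Big(\sum_J\tilde x_{irs}\Big)^{1/2}\Big(\sum_J\frac{\tilde B_{irs}^2}{\tilde x_{irs}}\Big)^{1/2}\le\sqrt{ku}\,(\|\tilde B_J\|_F+w).\tag{A6}$$
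Apply (A6) off the support of $B^*$, and the Cauchy–Schwarz inequality on that support. This gives $\|\Delta\|_1\le3\sqrt{ku}(w+q)$. The same argument for rows, using $\tilde x_{irs}\le\tilde z_r$ and $\sum_r\tilde z_r\le v$, gives $\sum_r\|\Delta^{(r)}\|_2\le3\sqrt v(w+q)$. Hence $\Omega(\Delta)\le7(w+q)$.

The matrix $B^*$, with the indicators of its nonzero entries and rows, is feasible in (2) and has $V=0$. Comparing objective values yields
$$\|\mathcal X\Delta\|_F^2+\frac{w^2}K\le2\langle S_X(B^*),\Delta\rangle+\frac{q^2}K\le14\nu(w+q)+\frac{q^2}K.$$
Use $14\nu w\le w^2/(2K)+98K\nu^2$ and $14\nu q\le q^2/K+49K\nu^2$. It follows that $w\le C\eta$ and $\|\mathcal X\Delta\|_F^2\le C\eta^2/K$. Since $\tilde V\le w^2$, (4) gives the prediction and Frobenius bounds.

By Lemma A5, the support $J$ of $\hat B$ has at most $Kku$ elements. By (4) and (A6),
$$\|\hat B-\tilde B\|_1\le\sqrt{Kku}\,\|\hat B-\tilde B\|_F+\|\tilde B_{J^c}\|_1\le17w\sqrt{ku}.$$
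Adding the bound on $\|\Delta\|_1$ finishes the proof. □

**Proof of Theorem 1.** Apply Lemma A1 to the matrices $X_i$ and to the matrices $H_i$, which depend only on the designs. With probability at least $1-2e^{-t}$,
$$\Omega^\circ(S_X(B^*))\le\nu,\qquad\Omega^\circ(S_H(B^*))\le\omega\nu.$$
On this event, Lemma A3 and $K\le2\omega$ give $\eta\le C\omega\nu$. Proposition 1 yields (6)–(8). □

**Proof of Corollary 1.** (i) A Gaussian union bound gives $\|S_X(B^*)\|_\infty\le\lambda_0$ with probability at least $1-e^{-t}$. On this event, $\Omega^\circ(S_X(B^*))\le\lambda_0\sqrt{ku}$.

The Dantzig selector minimizes the $\ell_1$ norm of each column subject to $\|S_X(B)\|_\infty\le\lambda_0$. We bound its error as in [4]. A zero column is recovered exactly. Consider a column with $\ell\ge1$ nonzero coefficients, so that $\ell\le\min(u,v)$. Let $\delta$ be its error, and let $J$ index the $\ell$ largest $|\delta_r|$.

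Minimality of the $\ell_1$ norm gives $\|\delta_{J^c}\|_1\le\|\delta_J\|_1$, so (9) holds with $J_1=J_2=J$. Therefore,
$$\phi^2\|\delta_J\|_2^2\le\|X_i\delta\|_2^2/n\le2\lambda_0\|\delta\|_1\le4\lambda_0\sqrt\ell\|\delta_J\|_2.$$
Also, $\|\delta_{J^c}\|_2^2\le\|\delta_J\|_1^2/\ell\le\|\delta_J\|_2^2$. Summing over columns gives $\|\bar B-B^*\|_F^2\le32\lambda_0^2ku/\phi^4$, and Proposition 1 applies.

For unknown sparsity, we use Lepski's rule [25]. For $b=1,\dots,pm$, compute $\hat B(b)$ from the same pilot, with $(b,p)$ in place of $(u,v)$. On the same event, for every $b\ge u$, its errors in prediction norm and $\ell_1$ norm are at most
$$r_1(b)=C\omega\lambda_0\sqrt{kb/K}\qquad\text{and}\qquad r_2(b)=C\omega\lambda_0kb.$$
Select the least $a$ such that, for all $b\ge a$, the two distances between $\hat B(a)$ and $\hat B(b)$ are at most $2r_1(b)$ and $2r_2(b)$. The value $u$ qualifies, so $a\le u$. Comparison with $\hat B(u)$ bounds the two errors by $3r_1(u)$ and $3r_2(u)$.

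(ii) If $\rho\le3/2$, every $u$-sparse vector satisfies (9) with $J_1$ equal to its support. Given $\delta\ne0$, let $\delta'$ be the average of $u$ independent vectors, each equal to $\|\delta\|_1\operatorname{sign}(\delta_r)\mathsf e_r$ with probability $|\delta_r|/\|\delta\|_1$. Then $\delta'$ is $u$-sparse and has mean $\delta$, so
$$\phi^2\|\delta\|_2^2\le\phi^2\mathbb E\|\delta'\|_2^2\le\mathbb E\|X_i\delta'\|_2^2/n\le\|X_i\delta\|_2^2/n+\|\delta\|_1^2/u.$$
Thus Assumption 3 holds with $N=\phi^2u/2\ge(C_0d)^2$ and $\kappa^2=\phi^2/2$. □

**Proof of Theorem 2.** A label cover instance is a bipartite graph with finite label sets and a map $\pi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. We use the following consequence of the PCP and parallel repetition theorems [26,27]. For every fixed $\epsilon>0$, it is NP-hard to distinguish biregular instances in which all edges can be satisfied from those in which at most an $\epsilon$ fraction can be satisfied.

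Take $\epsilon=1/(1024K^2)$. Replicating all vertices of one side equally does not change the optimal fraction. We may therefore assume that each side has $g$ vertices and that all degrees equal $D$. Put $u=2g$.

*A sparse approximation problem.* Let $\theta=(\theta_{wa})\in\mathbb R^{p_0}$ be indexed by vertices $w$ and their labels $a$. Write $\pi_e\theta_w$ for the vector obtained by summing the coordinates of $\theta_w$ that have the same image under $\pi_e$. Define
$$A\theta=\Big(\big(\textstyle\sum_a\theta_{wa}\big)_w,\ \big(D^{-1/2}(\pi_e\theta_w-\theta_{w'})\big)_{e=(w,w')}\Big),\qquad b=(\mathbf 1,0).$$
Every column of $A$ has squared norm two. The indicator $\theta^*$ of a satisfying labeling is $u$-sparse and obeys $A\theta^*=b$. We claim that, in the other case, every $Ku$-sparse $\theta$ satisfies
$$\|A\theta-b\|_2^2\ge\frac{u}{256K}.\tag{A7}$$

At most $g/8$ vertices have more than $16K$ nonzero coordinates. If more than $g/8$ vertices have $\sum_a\theta_{wa}<1/2$, the left side exceeds $g/32$ and (A7) holds. Otherwise, discard both kinds of vertices. This removes at most $gD/4$ edges.

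Label each remaining vertex uniformly at random from the support of its vector. A remaining edge for which $\pi_e(\operatorname{supp}\theta_w)$ meets $\operatorname{supp}\theta_{w'}$ is satisfied with probability at least $(16K)^{-2}$. There are therefore at most $(16K)^2\epsilon gD=gD/4$ such edges.

On at least $gD/2$ remaining edges, the two supports are disjoint. Each contributes at least $\|\theta_{w'}\|_2^2/D\ge1/(64KD)$ to the left side of (A7). This proves the claim.

*The regression problem.* Make $T=(200p_0)^2$ copies of each coordinate, so that $p=p_0T\le T^{3/2}$. Let $\Pi:\mathbb R^p\to\mathbb R^{p_0}$ sum over copies. As in [14], we append a small well-conditioned block:
$$X=\sqrt n\begin{pmatrix}A\Pi/2\\ \kappa I_p\end{pmatrix},\qquad\alpha^2=\frac{\log T}{2n\kappa^2}\ge\frac{\log p}{3n\kappa^2},$$
where $n$ is the number of rows. This design satisfies Assumption 1 and $X^\top X/n\succeq\kappa^2I$.

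Suppose that an algorithm with property (10) exists. Run it on
$$Y=(\sqrt n\alpha b/2,\ 0)+Z,\qquad Z\sim N_n(0,I),$$
which can be generated without knowing a labeling. Accept if $\theta=\Pi\hat\beta/\alpha$ is $Ku$-sparse and violates (A7). An instance of the second kind is never accepted.

For a satisfiable instance, let $\beta^*$ equal $\alpha$ on one uniformly random copy of each coordinate in the support of $\theta^*$, chosen independently, and zero elsewhere. Let $P_1$ be the resulting mixture law of $X\beta^*+Z$, and let $P_0$ be the law of the generated $Y$. They differ only in $u$ independent blocks of $T$ coordinates. In each block, $P_1$ shifts one random coordinate by $\{(\log T)/2\}^{1/2}$. Hence
$$\chi^2(P_1\|P_0)=\Big(1+\frac{\sqrt T-1}{T}\Big)^u-1\le e^{1/200}-1.$$
The total variation distance is thus below $0.04$, and rounding the observations cannot increase it.

Under $P_1$, (10) holds with probability at least $3/4$. It implies
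$$\|A\theta-b\|_2^2\le\frac{4\|X(\hat\beta-\beta^*)\|_2^2}{n\alpha^2}\le\frac{12u}{4000K}<\frac{u}{256K}.$$
The reduction therefore accepts a satisfiable instance with probability at least $0.71$. The strict margins allow the sampling and the final test to be done at finite precision. This gives $\mathrm{NP}=\mathrm{RP}$. □
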